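# The price of idealized feedback in Scalable Oversight

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeler who cannot read a long output can still compare two outlines of it, imagining that every item will be carried out perfectly. Yan and Lipton showed that such *idealized feedback* suffices in a two-level hierarchy. We determine its cost at every depth. For a linear reward in $d$ dimensions and polynomial-size hierarchies of fixed depth $D$, the minimax number of labels is $\Theta(d^D\log d/\epsilon^2)$. It is only $\Theta(d\log d/\epsilon^2)$ when the labeler knows how the sub-policies actually perform. Thus errors multiply by $\sqrt d$ per level, whatever algorithm is used. The lower bound holds with known deterministic dynamics and an exact reward model, and up to logarithmic factors it holds for a Gaussian random reward. We also determine how accurately the labeler must be informed about the sub-policies to avoid this cost. Finally, we show that a different question removes it. If the labeler compares a plan with the goal it implements, then $O(D^2d^2/\epsilon^2)$ labels suffice, even when the labeler's beliefs about sub-goals are arbitrarily wrong.

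## 1 Introduction

Books, code bases and long agent traces are too large to judge in one piece. Hierarchical oversight splits such an output into a tree of short plans and collects feedback on the plans [2, 12, 19]. With plans of length $L$, a tree of depth $D$ covers an output of length $L^D$, so the appeal of the method lies in taking $D$ large. Leike et al. [12] singled out an open question about it: do mistakes at one level cause larger mistakes at the next?

Yan and Lipton [20] formalized the case $D=2$. For numerical rewards, they proved that low-level regret adds up. For preferences, they observed that a labeler comparing two outlines must have some execution of the items in mind. Under *current feedback* this is the execution by the present sub-policies, which the labeler must somehow keep track of. Under *idealized feedback* it is the best possible execution, and no tracking is needed. They gave polynomial guarantees for both.

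Two levels cannot separate additive growth from multiplicative growth. We therefore ask: what does idealized feedback cost in a deep hierarchy, and what must the labeler know for oversight to scale?

### 1.1 Preliminaries

Throughout, $c,C>0$ denote absolute constants whose values may change from line to line.

#### 1.1.1 Goal-conditioned Hierarchies

Fix $L\ge2$. A hierarchy of depth $D$ consists of finite disjoint sets $G_0,\dots,G_D$, with $G_D=\{\mathrm{root}\}$. Elements of $G_0$ are *steps*. A step $g$ has a known feature $\phi(g)\in\mathbb R^d$ and reward $r(g)=\langle\phi(g),\theta\rangle\in[0,1]$, where $\theta$ is unknown. For $j\ge1$, each *goal* $g\in G_j$ has a nonempty set $P(g)\subseteq G_{j-1}^L$ of *plans*. The *size* of the hierarchy is $S=\sum_g|P(g)|$.

A policy $\pi\in\Pi$ picks a plan for every goal, and so produces an output of $H=L^D$ steps. Values are average rewards. On steps, $V^\pi=V^*=r$. For a plan $p=(g_1,\dots,g_L)$ and a goal $g$,

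$$Q^\pi(p)=\frac1L\sum_l V^\pi(g_l),\quad Q^*(p)=\frac1L\sum_lV^*(g_l),\quad V^\pi(g)=Q^\pi(\pi(g)),\quad V^*(g)=\max_{p\in P(g)}Q^*(p).$$

Averaging features in the same way gives $Q^\pi(p)=\langle\phi^\pi(p),\theta\rangle$.

Drawing each goal as a pair of states, joined by one path per plan, turns the hierarchy into a deterministic MDP in which every goal is reached. This is the setting of [20] with $D$ levels and known deterministic dynamics. Remark 1 covers their use of sums in place of averages.

**Accompanying Example:** A plan for a book lists its chapters, a plan for a chapter lists its sections, and so on down to words.

#### 1.1.2 Bounded Feedback

A query consists of two plans $p,p'$ for the same goal, together with the learner's current policy $\pi$. Independently of the past, the labeler prefers $p$ with probability $\sigma(\tilde Q^\pi(p)-\tilde Q^\pi(p'))$. Here $\sigma$ is the logistic function, and its argument is the *logit* of the query.

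**Definition 1.** *Feedback is* idealized *if $\tilde Q^\pi=Q^*$, and* current *if $\tilde Q^\pi=Q^\pi$. For $\lambda\in[0,1]$, it is* $\lambda$-optimistic *if $\tilde Q$ is any fixed, unknown function with*
$$Q^\pi\le\tilde Q^\pi\le Q^\pi+\lambda(Q^*-Q^\pi).$$

A $\lambda$-optimistic labeler overlooks at most a fraction $\lambda$ of the sub-policies' shortfall. The idealized labeler is one particular $1$-optimistic labeler.

#### 1.1.3 Learning Task

The learner knows the hierarchy, queries adaptively at any level, and returns a policy $\hat\pi$. It *succeeds* if $V^*(\mathrm{root})-V^{\hat\pi}(\mathrm{root})\le\epsilon$. The *label complexity* is the least budget that allows success with probability $2/3$ on every instance with the given $d,D$ and size at most $S$.

### 1.2 Takeaways

For fixed $D$ and $S=d^{10D}$, we determine the label complexity up to constants depending on $D$.

| Feedback | What the labeler knows about sub-goals | Labels |
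|---|---|---|
| Idealized | their optimal values | $d^D\log d/\epsilon^2$ |
| $\lambda$-optimistic | their current values, approximately | $(1+\lambda^2d)^{D-1}d\log d/\epsilon^2$ |
| Current | their current values | $d\log d/\epsilon^2$ |
| Anchored (Section 4) | nothing, if self-consistent | $d\log d/\epsilon^2$ |

- Our main result is the lower bound in the first row. Each level of idealization costs a factor $d$, although the labeler's values are exactly right. Up to logarithms, this remains true for a randomly drawn reward.
- Informing the labeler about the sub-policies removes this factor exactly when the relative error is $O(1/\sqrt d)$.
- Comparing a plan with its own goal makes errors add across levels. The overhead is $D^2=(\log_LH)^2$, and this is optimal.

## 2 Related Works

**Hierarchical oversight:** The closest work is [20]. For two levels it obtains error $O(N_l^{-1/4}+N_h^{-1/2})$ from $N_l$ low-level and $N_h$ idealized high-level labels, and it allows stochastic dynamics. It gives no lower bound for idealized feedback, and we know of none elsewhere. Recent sample complexity bounds for hierarchical RL [8] concern numerical rewards.

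**Preferences based on optimal values:** Knox et al. [10] model preferences through optimal advantages. For comparisons of actions by their $Q$-values, Zhan et al. [21] obtain polynomial bounds by assuming that the optimal *advantage* is linear. Sekhari et al. [16] obtain bounds that grow with the number of actions. Our lower bound shows that a linear *reward* is not enough. Dandekar et al. [3] find experimentally that beliefs about an agent's ability change human preferences, and they bound the effect for tabular policies.

**Error amplification:** Misspecification in linear bandits can be amplified by $\sqrt d$ [6, 11]. Misspecification proportional to the optimality gap is tolerable at ratio $O(1/\sqrt d)$ [13]. Our upper bound iterates the design argument of [11].

Weisz et al. [18] prove an exponential lower bound for planning with linear $Q^*$, and we borrow their use of nearly orthogonal vectors at geometrically growing scales. Their transitions depend on the hidden optimal action, and their bounds at horizon $D$ are roughly $d^{D/2}$ and $d^{D+1}$. Our transitions are public, so the hiding has to be done by the labeler's own maximization. This mechanism, the exact exponent and the extension to random rewards are the new parts of our lower bound.

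## 3 Learning from Idealized Feedback

We first analyze a natural bottom-up algorithm, and then show that its error accumulation cannot be avoided. Full proofs are in Appendix A.

### 3.1 Bottom-up Experiment Design

We use two standard tools: inverse binomial sampling [4], and least squares on an optimal design [9, 11].

**Lemma 1** (Unbiased logits)**.** *Repeat a query with logit $\ell\in[-2,2]$ until the label changes. Let $K$ be the length of the initial run. Let $Y=\pm\sum_{k\le K}1/k$, with sign $+$ if the run favors the first option. Then $\mathbb EY=\ell$ and $\mathbb E|Y|^k\le C^kk!$ for all $k\ge1$. The expected number of labels is less than $9$.*

**Lemma 2** (Design)**.** *Let $X\subset\mathbb R^d$ be finite, $\tau\ge1$ and $\eta\in(0,1]$. Suppose that for each $x\in X$ we can draw independent copies of $Y_x$, where $|\mathbb EY_x-\langle x,\theta\rangle|\le\zeta$ and $\mathbb E|Y_x|^k\le(C\tau)^kk!$ for all $k$. Then*
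$$O\big(\tau^2d\,(\min\{d,\log|X|\}+\log(2/\delta))/\eta^2\big)$$
*draws give $\hat\theta$ such that $\max_{x\in X}|\langle x,\hat\theta-\theta\rangle|\le\sqrt d\,\zeta+\eta$ with probability at least $1-\delta$.*

**Algorithm 1** (Bottom-Up Design). Set $\kappa=1+\lambda\sqrt d$ and start from any $\pi$. For $j=1,\dots,D$:

1. Let $X_j=\{\phi^\pi(p)-\phi^\pi(p'):g\in G_j,\ p,p'\in P(g)\}$.
2. Obtain $\hat\theta_j$ from Lemmas 1 and 2, with $\eta_j=\epsilon/(D\kappa^{D-j})$ and failure probability $\delta/D$.
3. For each $g\in G_j$, set $\pi(g)\in\arg\max_{p\in P(g)}\langle\phi^\pi(p),\hat\theta_j\rangle$.

**Theorem 1.** *Let $\epsilon\le1$. Under $\lambda$-optimistic feedback, Algorithm 1 succeeds with probability at least $1-\delta$. Its expected number of labels is*
$$O\left(D^3(1+\lambda\sqrt d)^{2(D-1)}\,\frac{d\,(\min\{d,\log S\}+\log(2D/\delta))}{\epsilon^2}\right).$$

### 3.2 A Hierarchy that Amplifies Errors

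Write $\theta=(1,u)$ with $u\in\mathbb R^{d-1}$, so that every affine function $f$ of $u$ is given by a feature. Let $F_0(f)$ be a step with reward $\frac12+f(u)$. Let $F_j(f)$ be a goal whose only plan is $L$ copies of $F_{j-1}(f)$. In the lower bounds we report values with the common $\frac12$ subtracted.

**Construction:** Take unit vectors $v_1,\dots,v_M\in\mathbb R^{d-1}$ with $|\langle v_a,v_i\rangle|\le\gamma$ for $a\ne i$, and a margin $w\in[8\gamma,1]$. Set
$$R=\frac{w}{8\gamma},\qquad\Delta_j=\frac{2\epsilon}{w}R^{\,j-D},\qquad\omega=\frac{\lceil L/2\rceil}{L}\in\Big[\frac12,\frac23\Big].$$
Define *bonus vectors* $b^{j,a}\in\mathbb R^M$ by
$$b^{j,a}_i=-\omega^{-1}\Delta_j\langle v_a,v_i\rangle\,\mathbb 1(i\ne a).$$

For $b\in\mathbb R^M$, the level-$j$ goal $h_j[b]$ has plans $p_1,\dots,p_M$. With $f(u)=\Delta_j\langle v_a,u\rangle+b_a$, the plan $p_a$ consists of

- $L$ copies of $F_0(f)$, if $j=1$;
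- $\omega L$ copies of $h_{j-1}[b^{j,a}]$ and $(1-\omega)L$ copies of $F_{j-1}(f/(1-\omega))$, if $j\ge2$.

The root is $h_D[0]$, and we keep only the goals reachable from it. The hierarchy does not depend on $u$. For $j\ge2$, the plans of $h_j[b]$ satisfy
$$Q^*(p_a)=\Delta_j\langle v_a,u\rangle+b_a+\omega V^*(h_{j-1}[b^{j,a}]).\tag{1}$$

Say that $u$ has *leader* $i$ if the residual $y=u-v_i$ and the scores $z_a=\langle v_a,y\rangle$ satisfy $z_i+1\ge z_a+w$ for all $a\ne i$. For example, $u=v_i$ has leader $i$ and residual $0$.

**Lemma 3** (Exact cancellation)**.** *Suppose $u$ has leader $i$. There are numbers $\mu_j$, independent of $a$ and $b$, such that at every goal $h_j[b]$ the plan $p_i$ is optimal and*
$$Q^*(p_a)=\Delta_j\big(z_a+\mathbb 1(a=i)\big)+b_a+\mu_j+\mathbb 1(j=1,\,a\ne i)\,\Delta_1\langle v_a,v_i\rangle.\tag{2}$$

**Theorem 2** (Errors multiply)**.** *Let $\epsilon\le1/27$ and let feedback be idealized.*

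*(a) If $d\ge2^{14}D^2$, there is a hierarchy of size at most $d^{10D}$ on which every learner with at most*
$$\Big(\frac{d}{2^{14}D^2}\Big)^{D}\,\frac{\ln d}{\epsilon^2}$$
*labels fails with probability at least $3/4$ for some $\theta$.*

*(b) For all $D$ and $d\ge C$, the same holds with $2^{c\min\{d,D\}}/\epsilon^2$ labels, without the size bound.*

*Proof Sketch.* Let $u=v_i$ for a hidden index $i$. Linear rewards are easy to learn because a wrong plan $a$ still carries information about $i$, through the small term $\langle v_a,v_i\rangle$.

An idealized labeler always imagines that a sub-goal is executed by its plan $p_i$. The imagined value of $h_{j-1}[b]$ is therefore a common offset plus $b_i$. In other words, a sub-goal acts as a lookup table indexed by $i$, with entries of size up to about $\Delta_{j-1}$.

We fill the table so that it cancels the informative term one level up. That term has size at most $\gamma\Delta_j$, so $\Delta_j$ can be as large as about $\Delta_{j-1}/\gamma$, where $\gamma\approx d^{-1/2}$. Above level 1, a query now reveals nothing unless it guesses $i$. At level 1 the remaining signal has size about $\epsilon d^{-D/2}$. $\square$

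For $D=d^{o(1)}$, the bound in (a) is at least $H^{(1-o(1))\log_Ld}$. So for fixed $L$, no bound polynomial in the dimension and the output length is possible.

**Remark 1** (Sums, and flat MDPs)**.** Suppose values are sums of rewards, as in [20]. Let $p_a$ contain one copy of $h_{j-1}[b^{j,a}]$ (none if $j=1$). Fill the other slots with single-plan goals or steps of total centered return $f$. Then (1) holds with $\omega=1$, and the proofs of Theorems 2 and 3 are unchanged.

One can also read $h_j[b]$ as a state and $p_a$ as an action with reward $\frac12+f$. This gives the same bounds for learning from comparisons of $Q^*(s,a)$ with $Q^*(s,a')$, in a known deterministic MDP with linear rewards and horizon $D$.

### 3.3 Random Rewards

The proof above places $u$ on one of finitely many special points, and the cancellation is exact. One might hope that a random reward would break it. It does not.

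**Theorem 3** (Random rewards are hard)**.** *Let $d\ge2$ satisfy $d\ge CD^4\ln^2d$, and let $\epsilon\le c/(D\ln d)$. Let $\theta=(1,u)$, where $u$ has any given nondegenerate Gaussian distribution. There is a hierarchy, fixed before $u$ is drawn, with the following property. For every learner using at most*
$$\Big(\frac{c\,d}{D^4\ln^2d}\Big)^D\frac1{\epsilon^2}$$
*idealized labels, with probability at least $2/3$ all rewards lie in $[0,1]$ and the learner fails.*

*Proof Sketch.* A suitably scaled Gaussian vector has a leader, namely the direction $v_i$ with which it happens to correlate most. (Maxima of many linear forms also underlie Nazarov's polytope [14].) Subtracting $v_i$ makes this direction look like many others, so even the exact residual $y$ does not identify $i$. We give $y$ to the learner, and (2) leaves the same search problem as before. $\square$

The Gaussian may have any mean and arbitrarily small variance, so the theorem also covers random perturbations of any given $u$.

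### 3.4 How Well Must the Labeler Be Informed?

Yan and Lipton propose using AI assistance to tell the labeler how the sub-policies perform. The next result says how accurate that assistance must be.

**Theorem 4.** *Let $d\ge2^{14}D^2$, $\epsilon\le1/27$ and $S=d^{10D}$. The label complexity under $\lambda$-optimistic feedback is at least*
$$\max\Big\{1,\frac{c\lambda^2d}{D^2}\Big\}^{D-1}\frac{c\,d\ln d}{D^2\epsilon^2}.$$

**Corollary 1.** *Fix $D$, and take $d,\epsilon,S$ as in Theorem 4. The label complexity is $\Theta(d^D\log d/\epsilon^2)$ under idealized feedback. Under $\lambda$-optimistic feedback it is $\Theta((1+\lambda^2d)^{D-1}d\log d/\epsilon^2)$, uniformly in $\lambda\in[0,1]$.*

## 4 Learning from Anchored Feedback

In the hard hierarchy, the labeler's opinion of a sub-goal affects comparisons one level up. The learner cannot measure that opinion separately, because comparisons within the sub-goal reveal only differences between its plans. This suggests another question: *"Is this section plan better or worse than what you expected of the chapter?"* The labeler reads one goal and one plan, so feedback remains bounded.

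**Definition 2.** *A* belief *is a function $U:\bigcup_jG_j\to[0,1]$ with $U=r$ on steps. Write $U(p)$ for its average over a plan $p$. An* anchored query *is a pair $(g,p)$ with $p\in P(g)$. The labeler has* inconsistency *$\zeta\le1$ if each such query has a fixed logit within $\zeta$ of $U(p)-U(g)$.*

The idealized labeler has $U=V^*$. We allow any belief, and the learner does not know it.

**Algorithm 2** (Spot Check). Given an output and its tree of goals, choose a uniform leaf and an independent uniform level $J\in\{1,\dots,D\}$. Let $g$ be the leaf's ancestor at level $J$, and let $p$ be the plan used there. Apply Lemma 1 to $(g,p)$ and return $DY$.

**Lemma 4.** *A spot check uses fewer than $9$ labels in expectation. Its mean is within $D\zeta$ of the output's average reward minus $U(\mathrm{root})$.*

The labeler's beliefs cancel by the telescoping identity behind potential-based shaping [15], which also appears in the regret model of [10]. Inspecting a small part of a large tree is familiar from debate [7].

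**Theorem 5** (Errors add)**.**

*(a) For every hierarchy and belief, an expected*
$$O\big(D^2d\,(\min\{d,\log|\Pi|\}+\log(2/\delta))/\epsilon^2\big)$$
*anchored labels give a policy with suboptimality at most $\epsilon+2D\sqrt d\,\zeta$, with probability at least $1-\delta$.*

*(b) If $\zeta=0$, an expected $O(D^5d\log(2SD/\delta)/\epsilon^2)$ labels also suffice.*

*(c) For $d\ge2^{14}$ and $\epsilon\le1/27$, there is a hierarchy with $|\Pi|\le d^5$ on which $cD^2d\ln d/\epsilon^2$ labels are necessary. This holds even if $\zeta=0$ and comparisons with logit $U(p)-U(p')$ are also allowed.*

Parts (a) and (c) match in $D$, $d$ and $\epsilon$. Proofs are in Appendix B.

**Goal Selection:** Lemma 4 needs no linearity, known dynamics or reachability. Take a trajectory of length $L^D$ in any MDP and cut it into nested blocks of length $L^j$. Name each block in hindsight by its length and end states, and name the root by the task. A self-consistent labeler then gives an unbiased measurement of the trajectory's average reward, up to an offset shared by all trajectories. No goal function has to be supplied.

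## 5 Discussion

Whether errors accumulate depends on the question put to the labeler. Comparing alternative plans under perfect execution multiplies errors by $\sqrt d$ per level. Comparing a plan with its goal makes them add.

**Limitations & Future Work:** The bounds in Corollary 1 differ by a factor $D^{O(D)}$. For hierarchies of unrestricted size, we place the exponent of $d$ only between $D$ and $D+1$. The hard instances have $d^{O(D)}$ plans per goal, although naming a plan takes only $O(D\log d)$ bits. As in [20], the lower bounds assume that plans for different goals are not compared. Our learning guarantees count labels rather than computation, and they assume a known hierarchy. Anchored feedback requires that a person value a goal in the same way as an outline item and as a standard for judging a plan. This assumption should be tested experimentally.

## A Proofs for Section 3

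### A.1 Upper Bound

*Proof of Lemma 1.* Let $p=\sigma(\ell)$. The first $k$ labels all favor the first option with probability $p^k$, and all favor the second with probability $(1-p)^k$. Hence
$$\mathbb EY=\sum_{k\ge1}\frac{p^k-(1-p)^k}{k}=\ln\frac p{1-p}=\ell.$$
Likewise $\mathbb E(K+1)=1+e^\ell+e^{-\ell}<9$. The moment bound follows from $|Y|\le K$ and $\Pr(K\ge k)\le2\sigma(2)^k$. $\square$

*Proof of Lemma 2.* Work in the span of $X$. The Kiefer–Wolfowitz theorem [9] gives a distribution $\rho$ on $X$ such that $\Sigma=\mathbb E_\rho xx^\top$ satisfies $x^\top\Sigma^{-1}x\le d$ on $X$. By convexity, this also holds on $B=\mathrm{conv}(\pm X)$. Draw $x_1,\dots,x_n$ independently from $\rho$, with observations $Y_1,\dots,Y_n$, and put $\hat\theta=\frac1n\sum_t\Sigma^{-1}x_tY_t$.

Fix $x\in B$ and let $W=x^\top\Sigma^{-1}x_1$. Then $|W|\le d$ and $\mathbb EW^2\le d$. Therefore
$$|\langle x,\mathbb E\hat\theta-\theta\rangle|\le\zeta\,\mathbb E|W|\le\zeta\sqrt d.$$
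Also $\mathbb E|WY_1|^k\le d^{k-1}(C\tau)^kk!$ for $k\ge2$. Bernstein's inequality in moment form [1, Theorem 2.10] gives
$$\Pr\big(|\langle x,\hat\theta-\mathbb E\hat\theta\rangle|>\eta/2\big)\le2\exp\big(-cn\eta^2/(d\tau^2)\big).$$
Take a union bound over $X$, or over a $\frac12$-net of $B$ in the norm whose unit ball is $B$. There is such a net with at most $5^d$ points, and a linear functional's supremum on $B$ is at most twice its maximum on the net. $\square$

*Proof of Theorem 1.* Let $e_j=\max_{g\in G_j}(V^*(g)-V^\pi(g))$ after round $j$, with $e_0=0$. In round $j$, every plan satisfies $0\le Q^*-Q^\pi\le e_{j-1}$. So the logit of the query corresponding to $x\in X_j$ is within $\lambda e_{j-1}$ of $\langle x,\theta\rangle$.

Let $p^*$ be an optimal plan at $g$ and $\hat p$ the chosen plan. On the event of Lemma 2,
$$V^*(g)-V^\pi(g)=[Q^*(p^*)-Q^\pi(p^*)]+[Q^\pi(p^*)-Q^\pi(\hat p)]\le e_{j-1}+\sqrt d\,\lambda e_{j-1}+\eta_j.$$
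Thus $e_j\le\kappa e_{j-1}+\eta_j$, and $e_D\le\sum_j\kappa^{D-j}\eta_j=\epsilon$. Summing the costs in Lemma 2, with $|X_j|\le S^2$, gives the label bound. $\square$

### A.2 Requisite Lemmas

Call a random pair $(y,i)$, with $i\in\{1,\dots,M\}$, *$m$-hidden* if $\mathbb E\max_a\Pr(i=a\mid y)\le1/m$.

**Lemma 5** (Hidden index)**.** *Let $(y,i)$ be $m$-hidden and $0<\alpha\le\beta\le1$. Suppose each query* touches *a fixed set of at most $s$ indices, and has a reference logit that depends only on the query and $y$. Suppose the true logit is within $\beta$ of the reference if the query touches $i$, and within $\alpha$ otherwise. If*
$$m\ge\max\{e^{16},(s\beta^2/\alpha^2)^4\}\qquad\text{and}\qquad N\le\frac{\ln m}{2\alpha^2},$$
*then a learner given $y$ and $N$ labels outputs $i$ with probability at most $1/4$.*

*Proof.* Put $n_0=\lceil\beta^{-2}\rceil$. Consider three laws of $(y,i,\text{transcript})$:

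- Under $\mathbb P$, labels follow the true logits.
- Under $\mathbb P_0$, they follow the reference logits.
- Under $\mathbb P_1$, they follow the true logits until $n_0$ queries touching $i$ have been answered, and the reference logits afterwards.

Let $E$ be the event that the output is $i$ or that at least $n_0$ queries touch $i$. The laws $\mathbb P$ and $\mathbb P_1$ agree outside $E$, so $\mathbb P(E)=\mathbb P_1(E)$.

Under $\mathbb P_0$, the transcript is independent of $i$ given $y$. For any transcript, at most $1+sN/n_0$ values of $i$ make $E$ true. Hence
$$\mathbb P_0(E)\le\frac{1+sN\beta^2}m\le\frac{1+\frac12m^{1/4}\ln m}{m}\le m^{-1/2}.$$

Since $\sigma'\le1/4$, Bernoulli laws with logits $\ell,\ell'$ have KL divergence at most $(\ell-\ell')^2/8$. By the chain rule,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{N\alpha^2+n_0\beta^2}8\le\frac{\ln m}{16}+\frac14.$$
Data processing gives $\mathbb P_1(E)\ln(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2$. So $\mathbb P(E)\le\frac18+\frac2{\ln m}\le\frac14$. $\square$

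**Lemma 6** (Polynomial code [5])**.** *For $d\ge5$ there is a prime $q$ with $\sqrt d/2\le q<\sqrt d$. For each $1\le k<q$, there are $q^{k+1}$ unit vectors in $\mathbb R^{d-1}$ with pairwise inner products in $[0,k/q]$.*

*Proof.* The prime exists by Bertrand's postulate. For each polynomial of degree at most $k$ over $\mathbb F_q$, take the normalized indicator of its graph in $\mathbb F_q^2$. Distinct graphs share at most $k$ points. $\square$

### A.3 Lower Bound for Idealized Feedback

*Proof of Lemma 3.* Every bonus vector used at level $j<D$ satisfies
$$\|b\|_\infty\le2\gamma\Delta_{j+1}=w\Delta_j/4,$$
and $b=0$ at the root. For $j=1$, substituting $u=y+v_i$ gives (2) with $\mu_1=0$.

Suppose (2) holds at level $j$. For $a\ne i$,
$$Q^*(p_i)-Q^*(p_a)\ge w\Delta_j-2\|b\|_\infty-\gamma\Delta_j>0.\tag{3}$$
So $p_i$ is optimal and $V^*(h_j[b])=\Delta_j(z_i+1)+\mu_j+b_i$.

Put $\mu_{j+1}=\omega(\Delta_j(z_i+1)+\mu_j)$. By (1), the plans of $h_{j+1}[b]$ satisfy
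$$Q^*(p_a)=\Delta_{j+1}(z_a+\langle v_a,v_i\rangle)+b_a+\mu_{j+1}-\Delta_{j+1}\langle v_a,v_i\rangle\mathbb 1(a\ne i).$$
This is (2) at level $j+1$. $\square$

**Proposition 1.** *Let $\epsilon\le w/27$. Let $u$ be random, and suppose that almost surely it has a leader $i$ and satisfies $\max_a|\langle v_a,u\rangle|\le2$. Suppose $(u-v_i,i)$ is $m$-hidden with $m\ge16\gamma^{-8D}$. Then all rewards lie in $[0,1]$, and a learner with at most $2R^{2D}\ln m/\epsilon^2$ idealized labels succeeds with probability at most $1/4$.*

*Proof.* Each centered reward has absolute value at most $3(2+\frac14)\Delta_D=13.5\,\epsilon/w\le\frac12$.

At the root $b=0$. By (3), every plan other than $p_i$ loses at least $(w-\gamma)\Delta_D>\epsilon$. A successful learner therefore identifies $i$.

Queries at single-plan goals have logit $0$. Say that a comparison of $p_a$ and $p_{a'}$ at $h_j[b]$ touches $a$ and $a'$. Give it the reference logit
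$$\Delta_j(z_a-z_{a'})+b_a-b_{a'},$$
which depends only on the query and $y$. By (2), the logit conditions of Lemma 5 hold with
$$s=2,\qquad\alpha=2\gamma\Delta_1=\frac\epsilon2R^{-D},\qquad\beta=2\Delta_D\le1.$$
Here $\beta/\alpha=R^{D-1}/\gamma\le\gamma^{-D}$, so $(s\beta^2/\alpha^2)^4\le16\gamma^{-8D}\le m$. Since $\gamma\le\frac18$, we also have $m\ge2^{28}>e^{16}$. Lemma 5 gives the claim. $\square$

*Proof of Theorem 2.* Take $w=1$ and $u=v_i$ with $i$ uniform. Then $y=0$, and $(y,i)$ is $M$-hidden.

(a) Use Lemma 6 with $k=8D$. Since $q\ge64D$, we have $\gamma=8D/q\le\frac18$. Also
$$M=q^{8D+1}\ge\max\{16\gamma^{-8D},d\},\qquad R^2=\Big(\frac q{64D}\Big)^2\ge\frac d{2^{14}D^2}.$$
Proposition 1 gives the label bound. The goals $h_j[b]$ have at most $DM^2$ plans in total, and each plan introduces at most $D-1$ single-plan goals. So $S\le D^2M^2\le d^{10D}$.

(b) Take $M=\lfloor e^{(d-1)/2048}\rfloor$ normalized random sign vectors. By Hoeffding's inequality and a union bound, they satisfy $\gamma=1/16$ with positive probability. Then $R=2$. The condition $M\ge16^{8D'+1}$ holds at depth $D'=\min\{D,\lfloor cd\rfloor\}$. Apply Proposition 1 at that depth, and add $D-D'$ single-plan goals above the root. $\square$

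### A.4 Gaussian Rewards

**Lemma 7.** *Let $v_1,\dots,v_M$ be unit vectors with pairwise inner products in $[0,\frac14]$, where $M\ge C$. Put $t=\sqrt{\ln M}$ and $w=1/(100t^2)$. Let $Z$ be standard Gaussian, $u=Z/t$ and $i=\arg\max_a\langle v_a,Z\rangle$. There is an event $\mathcal E$ of probability at least $0.9$ on which $u$ has leader $i$ and $\max_a|\langle v_a,u\rangle|\le2$. Conditionally on $\mathcal E$, the pair $(u-v_i,i)$ is $(\sqrt M/2)$-hidden.*

*Proof.* Write $X_a=\langle v_a,Z\rangle$, let $\varphi$ be the density of $Z$, and put $\nu=1/(50t)$. Let $\mathcal E$ be the intersection of the following three events.

*(i) $X_i-X_a\ge3\nu/4$ for all $a\ne i$.* Let $\mathcal C_a$ be the set of values of $Z$ for which $i=a$. Translation by $\nu v_a$ maps $\mathcal C_a$ into the part of $\mathcal C_a$ where (i) holds. So (i) has probability at least
$$\sum_a\int_{\mathcal C_a}\varphi(x+\nu v_a)\,dx=\mathbb E\,e^{-\nu X_i-\nu^2/2}\ge e^{-\sqrt2\nu t-\nu^2/2}\ge0.97.$$
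We used Jensen's inequality and $\mathbb E\max_aX_a\le\sqrt2\,t$.

*(ii) $X_i\ge t$.* Let $X'_a=\frac12\xi_0+\frac{\sqrt3}2\xi_a$, where $\xi_0,\dots,\xi_M$ are independent standard normals. The $X'_a$ have the same variances as the $X_a$, and covariances at least as large. Slepian's inequality [17] gives $\Pr(\max X_a<t)\le\Pr(\max X'_a<t)$. The right side depends only on $M$. It tends to $0$, because $\max X'_a/t\to\sqrt{3/2}$ in probability.

*(iii) $\max_a|X_a|\le2t$.* This fails with probability at most $2Me^{-2t^2}=2/M$.

Hence $\Pr(\mathcal E)\ge0.9$ for $M\ge C$. On $\mathcal E$, for $a\ne i$,
$$z_i+1-z_a=\frac{X_i-X_a}t+\langle v_a,v_i\rangle\ge\frac3{200t^2}\ge w,$$
so $i$ is a leader.

It remains to show that $i$ is hidden. On $\mathcal E\cap\{i=a\}$, the vector $x=ty=Z-tv_a$ satisfies $\langle v_a,x\rangle\ge0$ by (ii). Its density restricted to this event is therefore either zero or
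$$\varphi(x+tv_a)=\varphi(x)\,e^{-t\langle v_a,x\rangle-t^2/2}\le\varphi(x)M^{-1/2}.$$
Take the maximum over $a$, integrate over $x$, and divide by $\Pr(\mathcal E)$. The result is at most $2/\sqrt M$. $\square$

*Proof of Theorem 3.* Use Lemma 6 with $k=16D$, so that $\gamma=16D/q$ and $M=q^{16D+1}$. An invertible affine change of $u$ preserves the class of affine functions. We may therefore assume that $u$ is distributed as in Lemma 7.

Since $\ln M\le9D\ln d$,
$$w\ge\frac1{900D\ln d},\qquad R=\frac{wq}{128D}\ge\frac{c\sqrt d}{D^2\ln d}.$$
The hypotheses on $d$ and $\epsilon$ ensure that $w\ge8\gamma$, $M\ge C$ and $\epsilon\le w/27$. Also $\sqrt M/2\ge q^{8D}/2\ge16\gamma^{-8D}$.

Apply Proposition 1 conditionally on $\mathcal E$. The probability that $\mathcal E$ holds and the learner fails is at least $0.9\cdot\frac34>\frac23$. $\square$

### A.5 Partially Informed Labelers

*Proof of Theorem 4.* Use the vectors of Theorem 2(a), with $u=v_i$ and $i$ uniform. This time set $R=\lambda/(8\gamma)$.

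Suppose first that $R\ge1$. Put $\Delta_j=2\epsilon R^{j-D}$ and replace every bonus vector by zero. This leaves one goal $h_j$ with several plans at each level, and rewards lie in $[0,1]$ as before. At $h_j$, the plan $p_i$ is optimal by a margin of at least $(1-\gamma)\Delta_j$. In particular, success identifies $i$.

For $j\ge2$ we have $Q^\pi(p_a)=\Delta_j\langle v_a,v_i\rangle+\omega V^\pi(h_{j-1})$. If $\pi(h_{j-1})\ne p_i$, then
$$\lambda\big(Q^*(p_a)-Q^\pi(p_a)\big)\ge\lambda\Delta_{j-1}/4=2\gamma\Delta_j.$$
In this case, let the labeler add $\Delta_j(\gamma-\langle v_a,v_i\rangle)\in[0,\gamma\Delta_j]$ to each plan with $a\ne i$. All these plans then look equally good. In every other case the labeler adds nothing. This labeler is $\lambda$-optimistic.

Say that a query at $h_j$ touches its two plan indices and, if $j\ge2$, the index of $\pi(h_{j-1})$. Lemma 5 applies with reference logit $0$ and
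$$s=3,\qquad\alpha=2\gamma\Delta_1,\qquad\beta=2\Delta_D,$$
because $\beta/\alpha\le\gamma^{-D}$ and $M\ge81\gamma^{-8D}$. The learner therefore needs more than $R^{2(D-1)}\ln M/(32\gamma^2\epsilon^2)$ labels.

If $R<1$, use only $h_1$, with $\Delta_1=2\epsilon$, below a chain of single-plan goals. This gives $\ln M/(32\gamma^2\epsilon^2)$. Substituting $\gamma\le16D/\sqrt d$ in the two cases completes the proof. $\square$

*Proof of Corollary 1.* Theorems 2(a) and 4 give the lower bounds. For the upper bounds, run Algorithm 1 with $\delta=1/6$, taking $\lambda=1$ for idealized feedback. Stop it at six times the bound on its expected cost. By Markov's inequality, it succeeds with probability at least $2/3$. $\square$

## B Proofs for Section 4

*Proof of Lemma 4.* Let $g_D,\dots,g_0$ be the path from the root to the random leaf, and let $p_j$ be the plan used at $g_j$. Given the path down to level $j$, the next node is uniform in $p_j$. So $\mathbb EU(p_j)=\mathbb EU(g_{j-1})$. By Lemma 1, $\mathbb E[DY]$ is within $D\zeta$ of
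$$\sum_{j=1}^D\mathbb E[U(g_{j-1})-U(g_j)]=\mathbb E\,r(g_0)-U(\mathrm{root}).$$
The label count also follows from Lemma 1. $\square$

*Proof of Theorem 5.* (a) Let $X$ be the set of differences between the average features of two policies' outputs. To measure an element of $X$, subtract independent spot checks of the two outputs. The term $U(\mathrm{root})$ cancels and the bias is at most $2D\zeta$.

Lemma 2 applies with $\tau=D$, $\eta=\epsilon$ and $|X|\le|\Pi|^2$. Return the optimal policy for $\hat\theta$. Its suboptimality is at most
$$\max_{x\in X}|\langle x,\hat\theta-\theta\rangle|\le\epsilon+2D\sqrt d\,\zeta.$$

(b) Spot check the subtree that uses plan $p$ at $g$ and follows $\pi$ below. The mean is $Q^\pi(p)-U(g)$. Subtracting the same measurement for $p'$ gives an unbiased estimate of $Q^\pi(p)-Q^\pi(p')$. Run Algorithm 1 on these estimates, with $\lambda=0$ and with $\tau=D$ in Lemma 2.

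(c) Use Lemma 6 with $k=8$, so that $\gamma=8/q\le\frac18$ and $M=q^9\le d^5$. Let $u=v_i$ with $i$ uniform, and let $f_a(u)=2\epsilon\langle v_a,u\rangle$. The root has $M$ plans, and plan $a$ is $L$ copies of $F_{D-1}(f_a)$. Success again identifies $i$.

Let the belief be
$$U(\mathrm{root})=\tfrac12,\qquad U(F_j(f_a))=\tfrac12+(1-j/D)f_a(u).$$
Every anchored query in branch $a$ has logit $f_a(u)/D$. A comparison of two root plans has logit $(f_a(u)-f_{a'}(u))/D$.

Since $M\ge16\gamma^{-8}$, Lemma 5 applies with reference logit $0$, $s=2$, $\alpha=4\epsilon\gamma/D$ and $\beta=4\epsilon/D$. The learner needs more than
$$\frac{D^2\ln M}{32\gamma^2\epsilon^2}\ge\frac{cD^2d\ln d}{\epsilon^2}$$
labels. $\square$
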